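\documentclass[11pt,oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Wb}{\overline{W}}

\begin{document}

\title{Default Ambiguity: A Single Reduction for the \\ Best Solution to the Clearing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of banks with debts and credit default swaps can often be cleared in several ways. Papp and Wattenhofer proved that, for ten natural objectives and every fixed $\epsilon>0$, the best clearing of $n$ banks is NP-hard to approximate within a factor $n^{1-\epsilon}$. Their proof builds a Boolean circuit out of banks and extends it according to the objective.

We give a simpler proof, with no circuit and one network for all ten objectives. It rests on a system whose solutions are the exact covers of a family of triples, together with one trivial solution. All contracts have unit weight, and the same construction works with default costs or with positive funds at every bank. A short second construction treats networks in which no dependency cycle contains a short position. It uses swaps on banks with neither funds nor debts, which the model of Papp and Wattenhofer permits.
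\end{abstract}

\section{Introduction}

When banks owe money to each other, what one of them can pay depends on what the others pay. The \emph{clearing problem} asks for payments that are consistent across the whole network. If the banks also trade credit default swaps (CDSs), then one bank can profit from the failure of another, and there may be many consistent outcomes with different winners. An authority that clears the network must choose one.

Papp and Wattenhofer \cite{PW} showed that choosing well is intractable. They consider objectives such as the equity of a given bank, the number of defaults, the unpaid debt, and the average distance to the other solutions. Their main result is that each of these is NP-hard to approximate within $n^{1-\epsilon}$. The proof encodes the variables of a formula by branching gadgets, evaluates the formula with \textsc{not}, \textsc{or} and \textsc{and} gates, and attaches further banks whose design depends on the objective. The gadgets are then reworked for each variant of the model.

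We prove the same result from a system with one bank for each element and each triple of an exact cover instance. All these banks obey the same linear inequality, and comparing two instances of this inequality determines every solution (Section \ref{sec:space}). We then attach many identical banks that survive precisely in the solutions given by covers. The ten gaps can be read off this one network (Section \ref{sec:best}). The only external fact we use is that exact cover by triples is NP-complete.

Section \ref{sec:restricted} recovers the inapproximability in the four model variants of \cite{PW}. Unit weights need no work, default costs and positive funds share one lemma, and only the restriction on cycles needs another system. We do not revisit the other results of \cite{PW}, such as those on Pareto-optimality and on uniqueness.

\section{Related Work}

The clearing model goes back to Eisenberg and Noe \cite{EN}. Rogers and Veraart \cite{RV} added default costs, and Schuldenzucker, Seuken and Battiston \cite{SSB1,SSB2} added CDSs. The latter authors used Boolean circuits to show that it is NP-hard to decide whether a given bank can default. Dohn, Hansen and Klinkby \cite{DHK} used arithmetic gadgets to show that deciding whether a given bank can survive is $\exists\mathbb{R}$-complete.

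The closest work is \cite{PW}. Besides the statements, we take two ideas from it: widening a gap with polynomially many identical banks, and handling the average distance by letting the desirable solutions outnumber the rest.

Our basic type of bank is not new. It is the bank behind the \textsc{nand} gadget of \cite{SSB2,DHK}, and networks of such banks appear in work on the complexity of finding an arbitrary approximate solution \cite{KM}; see also \cite{IKV,Cer}. Its clearing condition is the equilibrium condition of public goods games on networks \cite{BK,PP}. Codenotti and \v{S}tefankovi\v{c} \cite{CSt} used a condition of this kind on digraphs to show that it is NP-complete to decide whether a $(0,1)$ bimatrix game has a second equilibrium.

The plan of deriving many hardness results from one instance, with one fallback solution and one further solution per certificate, also comes from game theory. Conitzer and Sandholm \cite{CS} carried it out for Nash equilibria, following Gilboa and Zemel \cite{GZ}. Our contribution is the exact cover system that realizes this plan for clearing, and its analysis.

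\section{Model definition}

\subsection{Banks and contracts}

We work in the model of \cite{PW}. A financial system has $n$ banks, and bank $v$ owns \emph{funds} $e_v\ge 0$. Its \emph{recovery rate} $r_v\in[0,1]$ is the fraction of its obligations that it pays. The bank \emph{defaults} if $r_v<1$ and \emph{survives} otherwise. Throughout, we write
\[ z_v=1-r_v, \qquad z(X)=\sum_{v\in X}z_v \quad\text{for a set $X$ of banks.} \]
A \emph{debt} of weight $\delta$ from $u$ to $v$ obliges $u$ to pay $\delta$ to $v$. A \emph{CDS} of weight $\delta$ from $u$ to $v$ on a reference bank $w$ obliges $u$ to pay $\delta z_w$ to $v$. We say that $u$ \emph{writes} the contract and $v$ \emph{holds} it. The banks named in a contract are distinct. A \emph{unit} contract has weight $1$.

\subsection{Assets and liabilities}

Given $r$, let $l_{u,v}$ be the total obligation of $u$ to $v$, and let $p_{u,v}=r_u l_{u,v}$ be the payment. The \emph{liabilities}, \emph{assets} and \emph{equity} of $v$ are
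\[ l_v=\sum_u l_{v,u},\qquad a_v=e_v+\sum_u p_{u,v},\qquad q_v=\max(a_v-l_v,0). \]
The vector $r$ is a \emph{solution} if every bank has $r_v=1$ when $a_v\ge l_v$, and $r_v=a_v/l_v$ otherwise. We denote the set of solutions by $S$.

With \emph{default costs} $\alpha,\beta\in[0,1]$, a bank with $a_v<l_v$ instead has $r_v=(\alpha e_v+\beta(a_v-e_v))/l_v$. Thus $a_v$ always denotes the assets before costs. Until Section \ref{sec:restricted}, we take $\alpha=\beta=1$.

\section{Properties of the solution space}\label{sec:space}

\paragraph{Watchers.} A \emph{watcher} is a bank $v$ with no funds and a \emph{watch list} $W_v$ of other banks. It owes a unit debt to a sink $t$, and holds a unit CDS from a source $s$ on each bank of $W_v$. The sink has funds $1$ and owes nothing. The funds of the source exceed the total weight of its contracts. Hence $s$ and $t$ always survive, and the clearing condition at $v$ is $r_v=\min(1,z(W_v))$. With $\Wb_v=W_v\cup\{v\}$, this is equivalent to
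\begin{equation}\label{eq:watch}
z(\Wb_v)\ge 1,\quad\text{with equality if $v$ defaults.}
\end{equation}

\paragraph{The cover system.} An instance of \textsc{Exact Cover by 3-Sets} consists of a set $U$ of $3k$ elements, $k\ge1$, and a family $F$ of distinct triples in $U$. An \emph{exact cover} is a subfamily of $F$ that partitions $U$. Deciding whether one exists is NP-complete \cite[problem SP2]{GJ}.

The \emph{cover system} of $(U,F)$ consists of $s$, $t$, and one watcher for each element and each triple:
\begin{itemize}
\item an element watches the triples that contain it;
\item a triple watches the other triples that intersect it, and \emph{all} elements of $U$.
\end{itemize}

\begin{lemma}\label{lem:cover}
The solutions of the cover system are exactly the vectors that equal $0$ on a set $D$ and $1$ elsewhere, where $D=U$ or $D\subseteq F$ is an exact cover.
\end{lemma}

\begin{proof}
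For each such $D$, a watcher in $D$ watches no bank of $D$, and every other watcher watches at least one. So \eqref{eq:watch} holds.

Now take any solution. If no triple defaults, then the elements receive nothing, which is the case $D=U$. Otherwise, let $A$ be any defaulting triple. For each $i\in A$ we have $\Wb_i\subseteq\Wb_A$, so
\[ 1\le z(\Wb_i)\le z(\Wb_A)=1 . \]
Every defaulting bank of $\Wb_A$ therefore lies in all three sets $\Wb_i$ with $i\in A$. The only bank common to these sets is $A$. Hence $z_A=1$, no other triple that intersects $A$ defaults, and no element defaults. In particular, the defaulting triples have rate $0$ and are pairwise disjoint. They cover $U$, since an element can only survive if a triple containing it defaults.
\end{proof}

For example, with $U=\{1,\dots,6\}$ and $F=\{123,456,124\}$ there are two solutions: either the six elements default, or the triples $123$ and $456$ do.

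\paragraph{Good and bad solutions.} We record what the next section needs from this system. Let $N=|U|+|F|$ be the size of the given instance.

\begin{definition}
A \emph{core} for $(U,F)$ is a system with a finite nonempty set of solutions, together with a set $X$ of its banks and a rational $\kappa\ge1$, such that:
\begin{enumerate}
\item every solution is either \emph{good}, meaning $z(X)=\kappa$, or \emph{bad}, meaning $z(X)=0$;
\item if there is no exact cover, then all solutions are bad;
\item if there is an exact cover, then at most a $2^{-N}$ fraction of the solutions is bad.
\end{enumerate}
\end{definition}

To obtain a core, add to the instance $N$ disjoint blocks of six new elements, with all triples inside each block. This multiplies the number of exact covers by $10^N$. Take the cover system of the enlarged instance, let $X$ be its set of triples, and let $\kappa=k+2N$, the number of triples in a cover. By Lemma \ref{lem:cover}, each exact cover gives a good solution, and the one remaining solution is bad.

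\section{Finding the ``best'' solution}\label{sec:best}

\subsection{Objective functions}

The problems of \cite{PW} ask for a solution that optimizes one of the following quantities.
\begin{itemize}
\item Max\textsc{Equity}$(v)$ and Min\textsc{Equity}$(v)$: the equity $q_v$ of a given bank.
\item Min\textsc{Diff}$(u,v)$: the difference $|q_u-q_v|$ for two given banks.
\item Min\textsc{Default} and Max\textsc{Surviving}: the number of defaulting banks and the number of surviving banks, respectively.
\item Max\textsc{Prefer} and Min\textsc{LeastPrefer}: the number of banks whose equity attains its maximum over $S$, respectively its minimum over $S$.
\item Min\textsc{Unpaid} and Max\textsc{Paid}: the sums $\sum_{u,v}(l_{u,v}-p_{u,v})$ and $\sum_{u,v}p_{u,v}$, respectively.
\item Min\textsc{Dist}, for finite $S$: the average over $r'\in S$ of the distance $\sum_v|r_v-r'_v|$.
\end{itemize}
As in \cite{PW}, an approximation algorithm must return a solution whose value is within the stated factor of the optimum.

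\begin{theorem}[Papp and Wattenhofer]\label{th:main}
For every fixed $\epsilon>0$, each of these ten problems is NP-hard to approximate within a factor $n^{1-\epsilon}$.
\end{theorem}

\subsection{One network for all objectives}

\begin{proof}[Proof of Theorem \ref{th:main}]
Build a core for the given instance. Let $M$ be the largest of $N$, the number of banks in the core, and the total weight of its contracts. Fix an integer $c>\max(1,1/\epsilon)$ and put $K=M^c$.

Add a source $s'$ with funds $K\kappa$, a sink $t'$ with funds $1$, and $K$ \emph{followers}. Each follower has funds $1/K$, owes a unit debt to $t'$, and holds a unit CDS from $s'$ on every bank of $X$. The system is built in polynomial time, and $K\le n\le K+M+2$. Since $(K-2)/(M+2)=\Theta(n^{1-1/c})$ and $K$ is polynomial in $N$, all sufficiently large instances satisfy
\begin{equation}\label{eq:large}
\frac{K-2}{M+2}>n^{1-\epsilon}\qquad\text{and}\qquad K\le 2^N .
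\end{equation}
The remaining instances have bounded size and can be solved directly.

The new banks do not influence the core, and each solution of the core extends uniquely. Indeed, $s'$ owes $Kz(X)\le K\kappa$, so it survives, as does $t'$. Each follower then has assets $1/K+z(X)$. Thus:
\begin{itemize}
\item in a good solution, $s'$ pays out all its funds, and every follower pays $1$ and keeps a positive equity $\kappa-1+1/K\le|X|\le M$;
\item in a bad solution, $s'$ pays nothing, and every follower defaults, pays at most $1/K$, and has equity $0$.
\end{itemize}
Suppose that an exact cover exists, and let $f$ be a follower. We get the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.12}
\begin{tabular}{l|l|l}
objective & any good solution & any bad solution\\ \hline
Max\textsc{Equity}$(t')$ & $\ge K$ & $\le 2$\\
Max\textsc{Surviving} & $\ge K$ & $\le M+2$\\
Max\textsc{Prefer} & $\ge K$ & $\le M+2$\\
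Max\textsc{Paid} & $\ge K$ & $\le M+1$\\ \hline
Min\textsc{Equity}$(s')$ & $=0$ & $\ge K$\\
Min\textsc{Diff}$(s',f)$ & $\le M$ & $\ge K$\\
Min\textsc{Default} & $\le M$ & $\ge K$\\
Min\textsc{LeastPrefer} & $\le M+2$ & $\ge K$\\
Min\textsc{Unpaid} & $\le M$ & $\ge K-1$\\
Min\textsc{Dist} & $\le M+1$ & $\ge K-2$
\end{tabular}
\end{center}
Here we assume that a bad solution exists, since our aim is only to show that an algorithm cannot return one. The first nine rows follow from the two cases above, because the core contributes at most $M$ to any count of banks and to the paid or unpaid liabilities.

For the last row, the core contributes at most $M$ to any distance. The followers contribute $0$ between two good solutions, and between $K-1$ and $K$ between a good and a bad one. So the average distance is at most $M+2^{-N}K\le M+1$ from a good solution, and at least $(1-2^{-N})(K-1)\ge K-2$ from a bad one.

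By \eqref{eq:large}, an $n^{1-\epsilon}$-approximation for any of the ten problems returns a good solution whenever an exact cover exists. If no exact cover exists, it returns a bad one. Checking whether $f$ survives in the output therefore decides the instance.
\end{proof}

\section{Restricted financial networks}\label{sec:restricted}

The proof above applies to any core with unit contracts that can be built in polynomial time. Default costs do not affect it: outside the core, they only change the payment of a defaulting follower to $\alpha/K$, which is still at most $1/K$. For each model variant, it is thus enough to supply a suitable core.

\subsection{Unweighted networks}

Every contract in Sections \ref{sec:space} and \ref{sec:best} has weight $1$, so Theorem \ref{th:main} already holds for unit-weight networks. The constructions below keep this property.

\subsection{Default costs and regularity}

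A system is \emph{regular} if every bank has positive funds. Only the watchers violate this condition. Neither giving them funds nor introducing default costs changes the possible sets of defaulting banks.

\begin{lemma}\label{lem:robust}
Let $\alpha,\beta\in[0,1]$, and give every watcher of the cover system the same funds $\eta\in[0,1)$. Then Lemma \ref{lem:cover} holds with rate $\alpha\eta$ on $D$ in place of $0$.
\end{lemma}

\begin{proof}
A watcher has $a_v=\eta+z(W_v)$. It defaults exactly if $a_v<1$, and then $r_v=\alpha\eta+\beta(a_v-\eta)$. So it has rate $\alpha\eta$ if it watches no defaulting bank, and it survives if it watches a bank of rate $\alpha\eta$. This shows that the listed vectors are solutions. It also settles the solutions in which no triple defaults.

In any solution, every watcher satisfies
\[ 0\le a_v-r_v=z(\Wb_v)+\eta-1 . \]
Let $A$ be a defaulting triple and let $i\in A$. If some $v\in\Wb_A\setminus\Wb_i$ defaulted, then $a_A-r_A\ge(a_i-r_i)+z_v\ge 1-r_v$. Since $a_v<1$ and $a_A<1$, this would give
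\[ 1-a_A\le r_v-r_A=\beta(a_v-a_A)\le\max(0,\,a_v-a_A)<1-a_A , \]
a contradiction. So, as before, $A$ is the only defaulting bank of $\Wb_A$. The defaulting triples therefore have rate $\alpha\eta$ and are disjoint, and all elements survive. As $\eta<1$, every element lies in a defaulting triple.
\end{proof}

\begin{theorem}
Theorem \ref{th:main} holds for unit-weight systems with any fixed $\alpha,\beta\in[0,1]$. If $\alpha$ is rational, and in particular if there are no default costs, the systems can also be taken to be regular.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:robust}, the core of Section \ref{sec:space} remains a core, with $\kappa=(k+2N)(1-\alpha\eta)$, provided that this number is rational and at least $1$. Take $\eta=0$ for the first claim and $\eta=1/2$ for the second.
\end{proof}

\subsection{Restricted network structure}

The \emph{dependency graph} \cite{SSB1,PW} has a green edge from the writer of each contract to its holder. Each CDS also gives a green edge from the reference bank to the writer. Finally, there is a red edge from $w$ to $v$ if the total weight of the CDSs that $v$ holds on $w$ exceeds the debt from $w$ to $v$. A system is \emph{RFC} if no directed cycle contains a red edge.

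The cover system has red cycles, so here we use a core that first guesses a subfamily and then checks it. It contains reference banks with neither funds nor debts. These are legal in \cite{PW}, although the non-degeneracy assumptions of \cite{SSB2,IKV,DHK} exclude them. The preceding constructions have no such banks.

\begin{theorem}
In the model of Section 3, Theorem \ref{th:main} holds for unit-weight RFC systems with any fixed $\alpha,\beta\in[0,1]$.
\end{theorem}

\begin{proof}
A \emph{bare} bank has no funds and a list of other banks. Its only contracts are unit CDSs that it writes to $t$, one on each listed bank. Its rate is $1$ if all listed banks survive, since it then owes nothing, and $0$ otherwise. Two bare banks that list each other form a \emph{switch}, whose possible rates are $(0,0)$ and $(1,1)$. Given $(U,F)$, create a sink $t$ and the following banks.
\begin{enumerate}
\item For each triple $A$, a switch with banks $A$ and $A'$. Call the triple \emph{chosen} if they default.
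\item For each element, a watcher of the triples containing it, with source $s$. It survives exactly if the element lies in a chosen triple.
\item A bank $b$ with funds $k$, which writes a unit CDS to $t$ on each $A\in F$. It survives exactly if at most $k$ triples are chosen.
\item A bare bank $g$ that lists $b$ and all elements. Since $|U|=3k$, its rate is $1$ if the chosen triples form an exact cover, and $0$ otherwise.
\item A watcher $h$ of $g$ alone, with its own source $s_h$. Then $z_h=r_g$.
\item $2N$ further switches, whose banks also list $g$. Each has two possible states if $g$ survives, and only $(0,0)$ otherwise.
\end{enumerate}
Put $X=\{h\}$ and $\kappa=1$. Each exact cover gives $2^{2N}$ good solutions, and each of the at most $2^N$ other subfamilies gives one bad solution. So this is a core.

After attaching the followers, order the banks as follows: the switches of step 1, $s$, the elements, $b$, $g$, $s_h$, $h$, the switches of step 6, $t$, $s'$, the followers, $t'$. Every edge of the dependency graph points forward, except for edges within a switch. Every cycle therefore lies within a switch, and its edges are green because bare banks hold no CDSs.
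\end{proof}

\end{document}
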